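# Why does parameter averaging generalize better than minimizing the training loss? Optimal rates from the noise of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the iterates of stochastic gradient descent (SGD) at a large step size often gives a lower test loss than minimizing the training loss. Nitanda et al. (2023) related this to smoothing by the gradient noise, but their theorems concern an auxiliary training objective. We prove that the effect improves the rate of generalization. We study plain multi-pass SGD on $n$ samples, with no injected noise, when the population risk is smooth and the individual losses are rough with exponent $\beta\in(0,1)$. The classical excess risk of empirical risk minimization is then $n^{-1/(2-\beta)}$. Under conditions on the law of the stochastic gradient, averaged SGD attains $n^{-2/(3-\beta)}$, which is minimax optimal. Both averaging and a large step size are necessary. We construct a problem on which the last iterate stays at the slower rate for every schedule of stable step sizes, and so does averaging with small steps. For linear classification with a sharp surrogate loss, averaging improves the excess error from $n^{-2/3}$ to $n^{-4/5}$.

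## 1 INTRODUCTION

Izmailov et al. (2018) found that neural networks generalize better when SGD keeps a large step size and its iterates are averaged. An experiment of Nitanda et al. (2023) shows that the gain does not come from better optimization. They restarted SGD from the averaged parameter and annealed the step size. The training loss went down and the test loss went up.

Classical theory does not predict this. It shows that averaging matches empirical risk minimization (ERM) asymptotically (Polyak and Juditsky, 1992), and that a constant step size adds a bias (Dieuleveut et al., 2020).

Kleinberg et al. (2018) proposed that the gradient noise replaces the training loss by a smoothed function $F$. Nitanda et al. (2023) gave conditions under which averaged SGD is closer than SGD to the minimizer of $F$. Their analysis leaves open whether the result is any good for the test loss. We therefore ask:

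> *Can the sampling noise of SGD, combined with averaging, reach a test loss that neither exact minimization nor a step-size schedule can reach?*

We show that it can, by a polynomial factor in the sample size.

### 1.1 Contributions

We consider losses whose gradients fluctuate much more than their values. This occurs for sharp surrogates of the classification error, and it has been reported for deep networks and unrolled dynamical systems (Balduzzi et al., 2017; Metz et al., 2021). Let $\sigma^2$ be the variance of one gradient, which may be large, and suppose that

$$\mathrm{Var}\big(\ell(w,z)-\ell(w',z)\big)\lesssim\|w-w'\|^{2\beta}.$$

Two rates for the excess risk are classical. Arguments based on gradients give $\sigma^2/n$. Empirical process theory gives $n^{-1/(2-\beta)}$ for ERM (van der Vaart and Wellner, 1996, Section 3.2). Our results, in fixed dimension, are as follows.

- Near a nondegenerate local minimum of the population risk, averaged multi-pass SGD has excess risk of order $n^{-2/(3-\beta)}+(\sigma^2\log^3n/n)^2$ (Theorem 1 and Corollary 1). No convexity is required of the training loss or of $F$. The step size is not restricted by their curvature.
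- The rate $n^{-2/(3-\beta)}$ is minimax optimal. On the same example, ERM, the last iterate of SGD, small-step averaging and the minimizer of $F$ all have excess risk $\Omega(n^{-1/(2-\beta)})$ (Theorem 2).
- For linear classification, averaged SGD has excess error $O(n^{-4/5})$, while nearby stationary points of the same training loss have excess error $\Omega(n^{-2/3})$ (Proposition 1).

## 2 PRELIMINARY

### 2.1 Stochastic gradient descent

Let $z_1,\dots,z_n$ be independent copies of $z$. For $w\in\mathbb R^d$, the training loss and the population risk are

$$f(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad R(w)=\mathbb E\,\ell(w,z).$$

With independent uniform indices $i_t\in\{1,\dots,n\}$, SGD and its average are

$$w_{t+1}=w_t-\eta\nabla\ell(w_t,z_{i_{t+1}}),\qquad \overline w_T=\frac1T\sum_{t=0}^{T-1}w_t. \tag{1}$$

The initial point may depend on the sample, so (1) includes tail averaging after a first phase of training. We fix a local minimizer $w_*$ of $R$ and call $R(w)-R(w_*)$ the excess risk.

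### 2.2 Repeated smoothing

The objective of Nitanda et al. (2023) is $F(v)=\mathbb E f(v-\eta\epsilon'(v))$, where $\epsilon'$ is the centered noise of one step. It smooths $f$ at width $\eta\sigma$. We use the related convolution operator

$$Qu(w)=\mathbb E_z\,u\big(w-\eta\nabla\ell(w_*,z)\big)$$

and apply it $m=\lceil1/\eta\rceil$ times. The resulting width is $\sqrt\tau$, where $\tau=\eta\sigma^2$. For a function $u$, define the *corrector*

$$\phi_u=\sum_{k=0}^{m-1}Q^k\nabla u,\qquad\text{so that}\qquad \nabla u=Q^m\nabla u+\phi_u-Q\phi_u. \tag{2}$$

If $Q$ were the transition operator of SGD, the last two terms would cancel in a time average and leave only the smoothed gradient. Most of the proof controls the error made in replacing $Q$ by the true, data-dependent transition operator.

## 3 CONVERGENCE ANALYSIS

### 3.1 Analysis of averaged SGD

Fix $\beta\in(0,1)$, $a\in(0,1]$ and $M\ge1$. Let $U$ be the closed ball of radius $3a$ about $w_*$, and let $\nu_w$ be the law of $\nabla\ell(w,z)$.

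**Assumption 1.** The following hold for all $w,w'\in U$ and all $z$.

- **(A1)** $\nabla^2R$ is bounded by $M$ and $M$-Lipschitz on $U$, and $\nabla R(w)^\top(w-w_*)\ge\|w-w_*\|^2/M$.
- **(A2)** $|\ell(w,z)-\ell(w',z)|\le M$ and $\mathrm{Var}(\ell(w,z)-\ell(w',z))\le M\|w-w'\|^{2\beta}$.
- **(A3)** $\nabla\ell(\cdot,z)$ is $n^M$-Lipschitz on $U$.
- **(A4)** There are $p\in(0,1]$ and $B\ge1/p$ such that:
  - (i) $\|\nabla\ell(w,z)\|\le MB$ and $\mathbb P(\nabla\ell(w,z)\ne0)\le Mp$;
  - (ii) $\|\nu_w-\nu_{w_*}\|_{\rm TV}\le Mp\|w-w_*\|$;
  - (iii) $\nu_{w_*}$ dominates $p/M$ times the uniform law on some ball of radius $B/M$.

We set $\sigma^2=pB^2$, which is the gradient variance at $w_*$ up to constants.

Condition (A1) holds near every nondegenerate local minimum of a $C^3$ population risk. Together, (A1) and (A2) give the Bernstein condition with exponent $\beta$. Condition (A3) is used only for covering arguments. In (A4), $p$ is the fraction of examples with a nonzero gradient and $B$ is the size of such a gradient. For dense gradients, $p=1$ and $B=\sigma$. Parts (ii) and (iii) concern the population. The noise in (1) is still supported on $n$ points.

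Throughout, $C,c>0$ depend only on $d,\beta,a,M$, and $n\ge C$. The loss, $p$ and $B$ may depend on $n$.

**Theorem 1.** *Suppose that Assumption 1 holds and $\|w_0-w_*\|\le a$. Let $\tau=\eta\sigma^2$, and suppose that*

$$\eta\ge\frac{\log^3n}{n},\qquad \tau\le c,\qquad T\ge\frac{\sigma^2}{\tau^2}.$$

*Then there is an event $\mathcal E$, of probability at least $1-n^{-10}-4Te^{-c/\tau}$, on which the iterates stay in $U$ and for which*

$$\mathbb E\big[(R(\overline w_T)-R(w_*))\mathbf 1_{\mathcal E}\big]\le C\left(\tau^2+\frac1{n\,\tau^{1-\beta}}\right). \tag{3}$$

*Proof sketch.* Write $f=R+g$. The iterates lie at distance $O(\sqrt\tau)$ from $w_*$ on average, and the time average of $\nabla f$ is nearly zero. Hence $\nabla^2R(w_*)(\overline w_T-w_*)$ is minus the time average of $\nabla g$, up to $O(\tau)$. By (2), we bound this time average by the size of $Q^m\nabla g$. At scale $\sqrt\tau$, the function $g$ varies by $\tau^{\beta/2}/\sqrt n$, so its smoothed gradient has size $\tau^{(\beta-1)/2}/\sqrt n$. The full proof is in Appendix A. ∎

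The first term of (3) is the bias of a constant step size. The second is the sampling error, which *decreases* as the step size grows. Balancing the two gives the following.

**Corollary 1.** *Suppose that Assumption 1 holds, $\|w_0-w_*\|\le a$ and $\sigma^2\le n/\log^5n$. Take*

$$\tau=\max\{n^{-1/(3-\beta)},\ \sigma^2\log^3n/n\},\qquad\eta=\tau/\sigma^2,\qquad\sigma^2/\tau^2\le T\le n^{10}.$$

*Then $\mathbb P(\mathcal E)\ge1-2n^{-10}$ and*

$$\mathbb E\big[(R(\overline w_T)-R(w_*))\mathbf 1_{\mathcal E}\big]\le Cn^{-2/(3-\beta)}+C\left(\frac{\sigma^2\log^3n}{n}\right)^2.$$

*In particular, the rate is $n^{-2/(3-\beta)}$ whenever $\sigma^2\le n^{(2-\beta)/(3-\beta)}/\log^3n$.*

At the smallest permitted $T$, the bound is $C\sigma^2/T$. This is the classical rate of averaged SGD with $T$ *fresh* samples, although $T$ may exceed $n$ by a polynomial factor.

The bound improves on $\sigma^2/n$ when $\sigma^2\log^6n\ll n\ll\sigma^{2(3-\beta)/(1-\beta)}$. For $\beta=1/2$, this range extends to $n\approx\sigma^{10}$. The asymptotics of Polyak and Juditsky (1992), which fix the loss and let $n\to\infty$, lie beyond it.

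### 3.2 Evaluation of the error of SGD and other estimators

**Theorem 2.** *Fix $\beta\in(0,1)$. For all large $n$, there are a loss on $\mathbb R$ and two data distributions that satisfy Assumption 1 with $a=p=1$, $\sigma^2=n^{(1-\beta)/(2-\beta)}$ and $M$ independent of $n$, and that have the following properties. All iterations start at $w_0=-1/2$.*

*(a) Averaged SGD, tuned as in Corollary 1, has expected excess risk at most $Cn^{-2/(3-\beta)}$ under both distributions. Every estimator has expected excess risk at least $cn^{-2/(3-\beta)}$ under one of them.*

*(b) Under either distribution, with probability at least $c$ over the sample, each of the following has conditional expected excess risk at least $cn^{-1/(2-\beta)}$:*

1. *the unique stationary point of $f$;*
2. *every iterate of $w_{t+1}=w_t-\eta_t(f'(w_t)+\epsilon_{t+1})$, for any step sizes $\eta_t\in[0,2/3]$ and any square-integrable martingale differences $\epsilon_t$;*
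3. *every convex combination of the iterates of (1), run with any step sizes $\eta_t\in[0,c/n]$;*
4. *every minimizer of $F$, at the step size of Corollary 1.*

*In items 2 and 3, the step sizes, the number of steps and the weights may be arbitrary functions of the sample and of the data distribution.*

Item 2 covers annealing, cyclic schedules, changes of batch size and injected noise, with unlimited computation. In this example $7/8\le f''\le9/8$. Thus the training loss is well conditioned, and the gain from averaging is entirely statistical. Item 4 shows that smoothing by a single step does not account for the gain.

### 3.3 Example

Let $z=(x_0,x,y)$, with $x_0\in\mathbb R$, $x$ in the unit ball of $\mathbb R^d$ and $y\in\{\pm1\}$. The classifier $\mathrm{sign}(x_0+w^\top x)$ has error $\mathrm{Err}(w)=\mathbb P(y(x_0+w^\top x)\le0)$. Write $q_y(x_0,x)$ for the joint density. We assume that:

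- $q_y$ and its first two derivatives in $x_0$ are bounded;
- $\mathrm{Err}$ has a local minimizer $w_\circ$ with positive definite Hessian;
- $q_{+1}$ is bounded away from zero near some point of the hyperplane $x_0+w_\circ^\top x=0$.

Let $K$ be a smooth even probability density supported on $[-1,1]$, with distribution function $\Psi$. We train with the surrogate

$$\ell(w,z)=\Psi\big(-y(x_0+w^\top x)/h\big),$$

which tends to the zero-one loss as $h\to0$. In this example, constants also depend on $K$ and on the data distribution.

**Proposition 1.** *There is a fixed neighborhood $U_\circ$ of $w_\circ$ such that the following hold for large $n$.*

*(a) Let $n^{-3/5}\log^3n\le h\le n^{-1/5}$, $\eta=hn^{-2/5}$, $T=\lceil n^{4/5}/h\rceil$ and $w_0\in U_\circ$. With probability at least $0.99$, $\mathrm{Err}(\overline w_T)-\mathrm{Err}(w_\circ)\le Cn^{-4/5}$.*

*(b) Let $h=n^{-1/3}$. With probability at least $0.99$, every stationary point $\hat w\in U_\circ$ of $f$ satisfies $\mathrm{Err}(\hat w)-\mathrm{Err}(w_\circ)\ge cn^{-2/3}$.*

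Part (b) is the cube-root phenomenon of Kim and Pollard (1990). The rate in (a) is the one Horowitz (1992) obtained by minimizing $f$ with the tuned bandwidth $h\asymp n^{-1/5}$. Averaged SGD attains it on losses that are polynomially too sharp for minimization to do so.

## CONCLUSION

We proved that the sampling noise of SGD, combined with averaging, removes the fine-scale sampling error from the training loss, and that the resulting rate is minimax optimal. This gives a setting in which the behavior observed by Nitanda et al. (2023) provably occurs: moving from the averaged parameter to the training minimizer increases the test loss.

The results have three limitations. The dependence on the dimension is not tracked, so overparameterized networks are not covered. Averaging must begin in a fixed neighborhood of a nondegenerate population minimum. Finally, we do not know the best rate of averaged SGD when $\sigma^2$ exceeds $n^{(2-\beta)/(3-\beta)}$.

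## References

- Amir, I., Koren, T., and Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- Balduzzi, D., et al. (2017). The shattered gradients problem. *ICML*.
- Bally, V. and Rey, C. (2016). Approximation of Markov semigroups in total variation distance. *Electron. J. Probab.*, 21.
- Banerjee, M., Durot, C., and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.*, 47.
- Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
- de la Peña, V. and Giné, E. (1999). *Decoupling*. Springer.
- Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 48.
- Horowitz, J. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, 60.
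- Izmailov, P., Podoprikhin, D., Garipov, T., Vetrov, D., and Wilson, A. (2018). Averaging weights leads to wider optima and better generalization. *UAI*.
- Jin, C., Liu, L., Ge, R., and Jordan, M. (2018). On the local minima of the empirical risk. *NeurIPS*.
- Jun, S., Pinkse, J., and Wan, Y. (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators. *J. Econometrics*, 187.
- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, 18.
- Kleinberg, R., Li, Y., and Yuan, Y. (2018). An alternative view: When does SGD escape local minima? *ICML*.
- Meterez, A., Nair, P., Morwani, D., Pehlevan, C., and Kakade, S. (2026). Anytime pretraining: Horizon-free learning-rate schedules with weight averaging. arXiv:2602.03702.
- Metz, L., Freeman, C., Schoenholz, S., and Kachman, T. (2021). Gradients are not all you need. arXiv:2111.05803.
- Nitanda, A., Kikuchi, R., Maeda, S., and Wu, D. (2023). Why is parameter averaging beneficial in SGD? An objective smoothing perspective. arXiv:2302.09376.
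- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30.
- Sandler, M., et al. (2023). Training trajectories, mini-batch losses and the curious role of the learning rate. arXiv:2301.02312.
- Sekhari, A., Sridharan, K., and Kale, S. (2021). SGD: The role of implicit regularization, batch-size and multiple-epochs. *NeurIPS*.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wei, S., Damian, A., and Lee, J. (2026). Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.
- Zhang, Y., Liang, P., and Charikar, M. (2017). A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*.

# Appendix

## A Proofs

### A.1 Notation

Translate so that $w_*=0$. By (A1), $\nabla R(0)=0$ and $\nabla^2R(0)\succeq I/M$. Put

$$\lambda=\log n,\qquad s=\sqrt\tau,\qquad\rho=\eta B,\qquad\varepsilon=\frac{s^\beta}{\sqrt n},\qquad r_k=\rho\sqrt{1+pk}.$$

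The hypotheses of Theorem 1 and $pB\ge1$ give

$$\frac1p\le B\le\sigma^2\le\frac{n\tau}{\lambda^3},\qquad \frac1n\le\rho\le\tau,\qquad p\rho^2=\eta\tau,\qquad \frac1\tau\le pm\le n,\qquad s\le r_m\le2s. \tag{4}$$

Fix a smooth cutoff $\chi$ that equals $1$ for $\|w\|\le2a$ and is supported in the interior of $U$. Define

$$\gamma(w,z)=\chi(w)\big[\ell(w,z)-\ell(0,z)-R(w)+R(0)\big],\qquad g_I=\frac1n\sum_{i\in I}\gamma(\cdot,z_i),$$

and let $g=g_{\{1,\dots,n\}}$. Then $\nabla f=\nabla R+\nabla g$ for $\|w\|\le2a$. Both $\gamma$ and $\nabla\gamma$ are centered, and on all of $\mathbb R^d$,

$$|\gamma|\le C,\qquad\mathbb E|\gamma(w,z)-\gamma(w',z)|^2\le C\|w-w'\|^{2\beta},\qquad\|\nabla\gamma\|\le CB,\qquad\mathbb E\|\nabla\gamma\|^2\le C\sigma^2.$$

Write $\xi_i(w)=\nabla\ell(w,z_i)$. The transition operator of SGD is $Pu(w)=\frac1n\sum_iu(w-\eta\xi_i(w))$.

We use Bernstein's inequality in two forms. Let $S$ be a sum of independent centered variables bounded by $b$, with total variance at most $v$. Then

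$$\mathbb P\big(|S|>C(\sqrt{vx}+bx)\big)\le2e^{-x},\qquad\|S\|_{L^\lambda}\le C(\sqrt{v\lambda}+b\lambda).$$

Vectors are treated coordinate by coordinate.

### A.2 Modulus of the sampling error

Let $\omega(r)=\varepsilon\big((r/s)^{\beta/2}+1/\lambda\big)$.

**Lemma 1.** *There is a function $Y$ of the sample, with $\mathbb EY^2\le C$, such that for all $w,y\in\mathbb R^d$ and $0<r\le2s$,*

$$|g(w+y)-g(w)|\le Y\omega(r)\,(1+\|y\|/r)^2\,(1+\|w\|/s).$$

*Proof.* Let $\delta_j=2^{1-j}s$ for $0\le j\le j_*$, where $j_*\le C\lambda$ is the first index with $\delta_j\le n^{-2}$. A *$j$-link* is a pair $u,u'\in\delta_j\mathbb Z^d$ with $\|u-u'\|_\infty\le2\delta_j$. Only links with $\|u\|\le C$ matter, since $g$ vanishes outside $U$. Give such a link the weight

$$x=(d+1)\log\big(2^{j+1}(1+\|u\|/s)\big)\in[1,C\lambda].$$

The sum of $e^{-x}$ over all links is at most $C\sum_j2^{-j(d+1)}2^{jd}\le C$.

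For $t\ge1$, apply Bernstein's inequality at level $tx$ and use $tx\ge t+x-1$. A union bound gives a variable $Y_0\ge1$, with $\mathbb P(Y_0>Ct)\le Ce^{-t}$, such that every link satisfies

$$|g(u)-g(u')|\le Y_0\left(\delta_j^\beta\sqrt{\frac xn}+\frac xn\right)\le CY_0\left(\varepsilon2^{-j\beta/2}\Big(1+\frac{\|u\|}s\Big)+\frac\lambda n\right).$$

Suppose first that $\|y\|\le r$, and take the largest $j\le j_*$ with $r\le\delta_j$. Round $w$ and $w+y$ down to each of the grids $j,\dots,j_*$. Successive roundings form links, and so do the two roundings at level $j$. The finest rounding changes $g$ by at most $C/n$, because $g$ is $Cn$-Lipschitz. Summing gives

$$|g(w+y)-g(w)|\le CY_0\big(\varepsilon(r/s)^{\beta/2}(1+\|w\|/s)+\lambda^2/n\big).$$

Since $\varepsilon\ge n^{-(1+\beta)/2}$ and $\beta<1$, we have $\lambda^2/n\le C\varepsilon/\lambda$.

For general $y$, cut the segment into $\lceil\|y\|/r\rceil$ pieces and use $1+(\|w\|+\|y\|)/s\le2(1+\|w\|/s)(1+\|y\|/r)$. The lemma follows with $Y=CY_0$. ∎

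### A.3 Regularity of the corrector

**Lemma 2.** *To each compactly supported $u\in C^1(\mathbb R^d)$ one can associate a matrix field $A_u$, depending linearly on $u$, with the following properties. Put*

$$e_u(w,y)=\phi_u(w+y)-\phi_u(w)-A_u(w)y.$$

*For all $w$ and all $\|y\|\le M\rho$,*

$$\|A_u\|\le\frac{C\|\nabla u\|_\infty}{\eta s},\qquad\|\nabla A_u\|\le\frac{C\lambda\|\nabla u\|_\infty}{p\rho^2},\qquad\|e_u(w,y)\|\le\frac{C\lambda\|\nabla u\|_\infty}{p}. \tag{5}$$

*For $u=g$, we also have*

$$\|A_g(w)\|\le\frac{CY\varepsilon}{\eta\tau}\Big(1+\frac{\|w\|}s\Big),\qquad\|Q^m\nabla g(w)\|\le C\tau\|\nabla g\|_\infty+\frac{CY\varepsilon}s\Big(1+\frac{\|w\|}s\Big). \tag{6}$$

*Proof.* The sample is fixed throughout this proof. Let $S_k$ be a sum of $k$ independent copies of $-\eta\xi$, with $\xi\sim\nu_0$, so that $Q^kv(w)=\mathbb Ev(w+S_k)$. The steps are centered. By (A4)(i),

$$\mathbb E\|S_k\|^4\le C\big((kp\rho^2)^2+kp\rho^4\big)\le Cr_k^4.$$

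*Splitting.* By (A4)(iii), each step can be generated by drawing from a density $\kappa$ with probability $q=cp$, and from a residual law otherwise. We take $\kappa$ to be the square of a fixed smooth bump, translated and dilated to radius $\rho/M$. Thus $\int\|\nabla\kappa\|^2/\kappa\le C/\rho^2$.

Let $J_k\sim\mathrm{Bin}(k,q)$ count the steps drawn from $\kappa$. The binomial formula gives

$$\mathbb E\frac1{(J_k+1)(J_k+2)}\le\min\Big\{1,\frac1{q^2(k+1)(k+2)}\Big\}\le\frac C{(1+pk)^2}. \tag{7}$$

Define $\widetilde Q_kv(w)=\mathbb E[v(w+S_k);\,J_k\ge2]$. By (7),

$$\|Q^kv-\widetilde Q_kv\|_\infty\le C(1+pk)^{-2}\|v\|_\infty. \tag{8}$$

*Integration by parts.* Condition on which steps are drawn from $\kappa$. If $J_k\ge2$, divide these steps into two groups, each of size at least $J_k/3$. Let $\zeta$ and $\zeta'$ be the averages of the score $-\nabla\kappa/\kappa$ over the two groups. If $J_k<2$, set $\zeta=\zeta'=0$.

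Conditionally, $\zeta$ and $\zeta'$ are independent and centered. When $J_k\ge2$, their second moments are at most $C/(\rho^2J_k)$. So (7) yields

$$\mathbb E\|\zeta\|^2\le Cr_k^{-2},\qquad\mathbb E\|\zeta\|^2\|\zeta'\|^2\le Cr_k^{-4}.$$

For bounded $v$, a derivative in $w$ can be moved onto the density of any one step drawn from $\kappa$. Average this identity over the first group, and then repeat with the second group. This gives

$$\nabla\widetilde Q_kv(w)=\mathbb E\big[(v(w+S_k)-v(w))\zeta\big],\qquad\nabla^2\widetilde Q_kv(w)=\mathbb E\big[(v(w+S_k)-v(w))\zeta\zeta'^\top\big]. \tag{9}$$

We may subtract $v(w)$ because $\zeta$ and $\zeta\zeta'^\top$ are centered.

*Proof of (5).* Set $A_u=\sum_{k<m}\nabla^2\widetilde Q_ku$. This is the Jacobian of $\sum_{k<m}\widetilde Q_k\nabla u$. Apply (9) with $v=\partial_iu$, and note that

$$\sum_{k<m}r_k^{-1}\le\frac C{\eta s},\qquad\sum_{k<m}r_k^{-2}\le\frac{C\lambda}{p\rho^2}.$$

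This proves the first two bounds. By (8), $\phi_u$ differs from $\sum_{k<m}\widetilde Q_k\nabla u$ by at most $C\|\nabla u\|_\infty/p$. Taylor's formula then gives the third bound.

*Proof of (6).* For $k\le m$, Lemma 1 with $r=r_k$ and the fourth moment bound give

$$\big(\mathbb E|g(w+S_k)-g(w)|^2\big)^{1/2}\le CY\omega(r_k)(1+\|w\|/s).$$

Apply (9) with $v=g$ and the Cauchy–Schwarz inequality. The bound on $A_g$ follows from

$$\sum_{k<m}\frac{\omega(r_k)}{r_k^2}\le\frac{C\varepsilon}{p\rho^2}\left(\Big(\frac{r_m}s\Big)^{\beta/2}+\frac{\log(1+pm)}\lambda\right)\le\frac{C\varepsilon}{\eta\tau}.$$

The bound on $Q^m\nabla g$ follows from the first identity in (9) with $k=m$, together with (8) and (4). ∎

### A.4 Reuse of the sample

Write $\phi=\phi_g$ and

$$V(w)=\frac1n\sum_ie_g(w,-\eta\xi_i(w))-\int e_g(w,-\eta\xi)\,\nu_w(d\xi).$$

The function $e_g$ depends on the same sample as the $\xi_i$, so $V$ is not a sum of independent terms.

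**Lemma 3.** *With probability at least $1-n^{-10}$, the following hold for all $\|w\|\le2a$:*

$$\|\nabla g\|_\infty\le Cs/\lambda,\qquad\|V(w)\|\le C\tau,$$

$$\frac1n\sum_i\Big(\|\xi_i(w)\|^2+\|\phi(w-\eta\xi_i(w))-\phi(w)\|^2\Big)\le C\sigma^2.$$

*Proof.* By (A3), (4) and (5), the functions of $w$ in the statement are $n^C$-Lipschitz for every sample. The same holds for every $\nabla g_I$. It therefore suffices to bound them on a net of $n^C$ points, at an additive cost of $1/n$.

Taking the maximum of $n^C$ variables increases a common $L^\lambda$ bound by a constant factor. By Markov's inequality, a variable exceeds $e^{11}$ times its $L^\lambda$ norm with probability at most $n^{-11}$.

Suppose that $X_i$ are independent and centered, with $\|X_i\|\le b$ and $\mathbb E\|X_i\|^2\le Cpb^2$. Since $np\ge\lambda$, Bernstein's inequality gives

$$\Big\|\frac1n\sum_{i\in I}X_i\Big\|_{L^\lambda}\le Cb\sqrt{p\lambda/n}\qquad\text{for every }I\subset\{1,\dots,n\}. \tag{10}$$

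*First bound.* Let $G_I=\|\nabla g_I\|_\infty$. By (10) with $b=CB$, and by (4),

$$\|G_I\|_{L^\lambda}\le C\sigma\sqrt{\lambda/n}\le Cs/\lambda.$$

*Third bound.* Apply (10) to the centered indicators of $\xi_i(w)\ne0$. With the required probability, at most $Cnp$ gradients are nonzero at each net point. Each has norm at most $MB$. By (5) and the first bound, each changes $\phi$ by at most $C\rho/\eta+Cs/p\le CB$. The average is therefore at most $CpB^2$.

*Second bound.* Fix a net point $w$. By linearity, $V(w)=n^{-2}\sum_{i,j}H(z_i,z_j)$, where

$$H(z,z')=e_{\gamma(\cdot,z')}(w,-\eta\nabla\ell(w,z))-\int e_{\gamma(\cdot,z')}(w,-\eta\xi)\,\nu_w(d\xi).$$

Since $e_u(w,0)=0$, (5) gives

$$\|H(z_i,z_i)\|\le\frac{C\lambda B}p\big(\mathbf 1\{\xi_i(w)\ne0\}+p\big).$$

So the diagonal contributes at most $C\lambda B/n\le C\tau$.

The off-diagonal part equals four times the average, over all subsets $I$, of

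$$V_I=n^{-2}\sum_{i\in I}\sum_{j\notin I}H(z_i,z_j).$$

Condition on $(z_j)_{j\notin I}$. Then $V_I$ has the form in (10), where $X_i$ is the centered version of $e_{g_{I^c}}(w,-\eta\xi_i(w))$ and $b=C\lambda G_{I^c}/p$. The variance condition holds by (A4)(i) and $e_u(w,0)=0$. Consequently,

$$\|V_I\|_{L^\lambda}\le\frac{C\lambda}p\cdot\sigma\sqrt{\frac\lambda n}\cdot\sqrt{\frac{p\lambda}n}=\frac{C\lambda^2\sigma}{n\sqrt p}\le\frac{C\lambda^2\sigma^2}n\le C\tau.$$

The triangle inequality gives the same bound for the average over $I$. A union bound over the three exceptional events finishes the proof. ∎

Call a sample *good* if it satisfies the conclusions of Lemma 3.

**Lemma 4.** *For a good sample and $\|w\|\le2a$,*

$$\|\nabla g(w)+P\phi(w)-\phi(w)\|\le C\Big(\tau+\frac{Y\varepsilon}s\Big)\Big(1+\frac{\|w\|^2}\tau\Big).$$

*Proof.* By (2), the vector on the left equals $Q^m\nabla g+(P-Q)\phi$. The first term is bounded in (6). Since $\nu_0$ is centered,

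$$(P-Q)\phi(w)=-\eta A_g(w)\nabla f(w)+V(w)+\int e_g(w,-\eta\xi)\,(\nu_w-\nu_0)(d\xi).$$

We bound the three terms in order.

- We have $\|\nabla f(w)\|\le C(\|w\|+s)$. By (6), the first term is at most $C(Y\varepsilon/s)(1+\|w\|/s)^2$.
- The second term is at most $C\tau$, by Lemma 3.
- By (A4)(ii) and (5), the third term is at most $C\lambda\|\nabla g\|_\infty\|w\|\le Cs\|w\|\le C(\tau+\|w\|^2)$. ∎

### A.5 Proof of Theorem 1

Let $\mathcal E$ be the event that the sample is good and $\|w_t\|\le2a$ for all $t\le T$. Condition on a good sample and on $w_0$. For $\|w\|\le2a$, let $\Delta$ be the increment of $\|w\|^2$ in one step. By (A1), Lemma 3 and Young's inequality,

$$\mathbb E\Delta\le\eta\big(C\tau-\|w\|^2/M\big),\qquad|\Delta|\le C\tau,\qquad\mathbb E\Delta^2\le C\eta\tau. \tag{11}$$

*Confinement.* Let $\theta=c_1/\tau$, with $c_1$ small enough that $|\theta\Delta|\le1$. Then

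$$\mathbb Ee^{\theta\Delta}\le1+\theta\eta\big(C\tau+Cc_1-\|w\|^2/M\big).$$

If $c_1$ and $\tau$ are small, this is at most $1$ for $\|w\|\ge a$. Hence $e^{\theta\|w_t\|^2}$, stopped on leaving the ball of radius $2a$, gains at most $3e^{\theta a^2}$ in expectation per step. By Markov's inequality, the probability of leaving by time $T$ is at most $4Te^{-3\theta a^2}$. This proves the bound on $\mathbb P(\mathcal E)$.

*Time averages.* Write $\langle u\rangle=T^{-1}\sum_{t<T}u(w_t)$. Let $u$ be one of the three functions $\|w\|^2/\eta$, $w/\eta$ and $\phi$. On the ball of radius $2a$, each is bounded by $C/\eta$. By Lemma 3, its increment in one step has second moment at most $C\sigma^2$. Moreover,

$$T\langle Pu-u\rangle=u(w_T)-u(w_0)-\sum_{t<T}\big(u(w_{t+1})-Pu(w_t)\big).$$

On $\mathcal E$, the last sum agrees with the martingale stopped at the exit time. Let $N$ be the sum of $\|\langle Pu-u\rangle\|\mathbf 1_{\mathcal E}$ over the three functions. Since $T\ge\sigma^2/\tau^2=1/(\eta\tau)$,

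$$\mathbb E[N^2\mid\text{sample}]\le C\Big(\frac1{\eta^2T^2}+\frac{\sigma^2}T\Big)\le C\tau^2. \tag{12}$$

On $\mathcal E$, the three choices of $u$, combined with (11) and Lemma 4, give

$$\langle\|w\|^2\rangle\le C(\tau+N),\qquad\|\langle\nabla f\rangle\|\le N,\qquad\|\langle\nabla g\rangle\|\le C\Big(\tau+\frac{Y\varepsilon}s\Big)\Big(1+\frac N\tau\Big).$$

By (A1),

$$\nabla^2R(0)\,\overline w_T=\langle\nabla f\rangle-\langle\nabla g\rangle+O\big(\langle\|w\|^2\rangle\big).$$

Therefore $\|\overline w_T\|\le C(\tau+Y\varepsilon/s)(1+N/\tau)$ on $\mathcal E$. Square this, apply (12), and then use $\mathbb EY^2\le C$. We obtain

$$\mathbb E\big[\|\overline w_T\|^2\mathbf 1_{\mathcal E}\big]\le C\big(\tau^2+\varepsilon^2/s^2\big)=C\big(\tau^2+\tau^{\beta-1}/n\big). \tag{13}$$

Finally, $0\le R(w)-R(0)\le M\|w\|^2/2$ on $U$, which proves (3). ∎

## B Motivating Example 1: Proof of Theorem 2

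### B.1 Problem setup

Put

$$r=n^{-1/(4-2\beta)},\qquad s=n^{-1/(6-2\beta)},\qquad\sigma=r^{\beta-1}=r\sqrt n.$$

Then $s^2\ll r\ll s$. Let $X,X^0\in\mathbb R^2$ be independent, with a common rotation-invariant density that is the square of a smooth compactly supported function and is positive at $0$. The two data distributions are the laws of

$$z=(X,X'),\qquad X'=X^0\pm(n^{-1/2},0).$$

With $e(t)=(\sin t,\cos t)$, define

$$\ell(w,z)=\tfrac12w^2+r^\beta X^\top e(w/r)+s^\beta X'^\top e(w/s).$$

Since $s^\beta/\sqrt n=s^3$, we have

$$R(w)=\tfrac12w^2\pm s^3\sin(w/s),\qquad w_*=\mp s^2(1+o(1)).$$

We check Assumption 1.

- (A1) holds because $1/2\le R''\le2$ and $|R'''|\le1$.
- (A2) follows from $\delta^\beta\|e(w/\delta)-e(w'/\delta)\|\le2|w-w'|^\beta$ for $\delta\in\{r,s\}$.
- (A3) holds because $|\ell''|\le C\sqrt n$.
- By rotation invariance, $\ell'(w,z)$ has the law of $R'(w)+\sigma\big(X_1+(r/s)^{1-\beta}X^0_1\big)$. The variable in parentheses is bounded. Its density has bounded derivative and is bounded below near $0$, uniformly for large $n$. This gives (A4) with $p=1$ and $B=\sigma$.

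### B.2 Evaluation of averaged SGD and the minimax risk

Corollary 1 applies with $\tau=s^2$. The iterates always satisfy $|w_t|\le C\sigma$, so $\mathcal E^c$ contributes at most $Cn^{-9}$ to the expected excess risk. This proves the upper bound in (a).

The two laws of $z$ are translates, by $2n^{-1/2}$, of a density with a smooth compactly supported square root. Their Hellinger affinity is thus at least $1-C/n$, and the affinity of the two sample laws is at least $c$. By Le Cam's inequality, the overlap $\int\min(d\mathbb P_+,d\mathbb P_-)$ is at least half the squared affinity.

At every $w$, the two excess risks sum to at least $cs^4$. Integrating against the overlap proves the lower bound in (a), since $s^4=n^{-2/(3-\beta)}$.

### B.3 Evaluation of ERM and SGD

Let $\Xi=n^{-1/2}\sum_iX_i$ and $\Xi'=n^{-1/2}\sum_iX_i'$, where the sums run over the sample. In the variable $x=w/r$,

$$f'(rx)/r=x+\psi(x),\qquad\psi(x)=\Xi^\top e'(x)+(s^2/r)\,\Xi'^\top e'(rx/s).$$

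By the central limit theorem, with probability at least $c$ we have $\Xi_1>0.115$, $\|\Xi\|<0.12$ and $\|\Xi'\|<1$. Condition on such a sample. For large $n$,

$$|\psi|\le\tfrac18,\qquad|\psi'|\le\tfrac18,\qquad\psi(0)\ge\tfrac19.$$

Let $x_*=w_*/r=o(1)$. The excess risk is at least $r^2(x-x_*)^2/4$, and $r^2=n^{-1/(2-\beta)}$. So in each case it suffices to prove $\mathbb E(x-x_*)^2\ge c$.

*Item 1.* The function $x+\psi(x)$ has slope in $[7/8,9/8]$. Its unique zero $\hat x$ therefore lies in $[-1/8,-1/11]$.

*Item 2.* Let $y_t=\mathbb Ex_t-\hat x$, and let $v_t$ be the standard deviation of $x_t$. We claim that

$$y_t\le2\sqrt{v_t}\qquad\text{for all }t. \tag{14}$$

This holds at $t=0$, since $x_0<\hat x$.

The map $x\mapsto x-\eta_t(x+\psi(x))$ fixes $\hat x$ and has slope between $1-\frac98\eta_t>0$ and $1-\frac78\eta_t$. The noise can only add variance, so $v_{t+1}\ge(1-\frac98\eta_t)v_t$. For $\eta_t\le2/3$, this implies

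$$\sqrt{v_{t+1}}\ge(1-\tfrac34\eta_t)\sqrt{v_t}.$$

We also have $|\mathbb E\psi(x_t)-\psi(\mathbb Ex_t)|\le\min\{v_t/8,1/4\}\le\sqrt{v_t}/4$. If (14) holds at time $t$, then

$$y_{t+1}\le(1-\tfrac78\eta_t)(y_t)_++\tfrac14\eta_t\sqrt{v_t}\le2(1-\tfrac34\eta_t)\sqrt{v_t}\le2\sqrt{v_{t+1}}.$$

This proves (14). Consequently, either $y_t\le1/22$, in which case $\mathbb Ex_t\le-1/22$, or $v_t\ge44^{-2}$. In both cases $\mathbb E(x_t-x_*)^2\ge c$.

*Item 3.* In the variable $x$, the gradient noise has variance at most $C\sigma^2/r^2=Cn$. The inequality $(u+v)_+^2\le u_+^2+2u_+v+v^2$ gives

$$\mathbb E(x_{t+1}-\hat x)_+^2\le(1-\tfrac78\eta_t)\,\mathbb E(x_t-\hat x)_+^2+Cn\eta_t^2.$$

By induction, $\mathbb E(x_t-\hat x)_+^2\le Cn\sup_j\eta_j\le22^{-2}$, provided the constant in $\eta_j\le c/n$ is small. Thus $\mathbb Ex_t\le-1/22$ for every $t$. The same bound holds for every convex combination of the iterates.

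*Item 4.* The noise in $F$ is centered with variance at most $C\sigma^2$, so $0\le F-f\le C\eta^2\sigma^2$. By strong convexity of $f$, every minimizer of $F$ is within $C\eta\sigma=Cs^2/\sigma=o(r)$ of $r\hat x$. The claim follows from item 1. ∎

## C Motivating Example 2: Proof of Proposition 1

### C.1 Estimation of constants

Put $u=(x_0+w^\top x)/h$. Then $\nabla\ell(w,z)=-K(u)yx/h$, and $(u,x,y)$ has density $h\,q_y(hu-w^\top x,x)$. Hence

$$\nabla R(w)=-\sum_yy\iint xK(u)\,q_y(hu-w^\top x,x)\,du\,dx.$$

The same formula with $h=0$ gives $\nabla\mathrm{Err}$. Both Hessians are bounded and Lipschitz, uniformly in $h$. Since $K$ is even,

$$\nabla R-\nabla\mathrm{Err}=O(h^2),\qquad\nabla^2R-\nabla^2\mathrm{Err}=O(h).$$

So $R$ has a local minimizer $w_*=w_\circ+O(h^2)$, and (A1) holds for a small fixed $a$. Let $U_\circ$ be the ball of radius $a/2$ about $w_\circ$. For small $a$, $\mathrm{Err}(w)-\mathrm{Err}(w_\circ)\asymp\|w-w_\circ\|^2$ on $U$.

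Let $\delta=\|w-w'\|$. The difference $\ell(w,z)-\ell(w',z)$ has absolute value at most $\min\{1,C\delta/h\}$, and it is nonzero with probability at most $C(h+\delta)$. Its second moment is therefore at most $C\delta$. This is (A2) with $\beta=1/2$. Condition (A3) holds because $\|\nabla^2\ell\|\le Ch^{-2}$.

For (A4), take $p=h$ and $B=1/h$, so that $\sigma^2=1/h$.

- Part (i) holds because $K$ is supported on $[-1,1]$ and $q_y$ is bounded.
- Part (ii) holds because the density of $(u,x,y)$ on $\{|u|\le1\}$ is $Ch$-Lipschitz in $w$, and the remaining mass gives a zero gradient.
- For part (iii), let $(x_0^\circ,x^\circ)$ be the point of the hyperplane near which $q_{+1}$ is bounded below. Restrict to $y=1$, to $x$ near $x^\circ$, and to a short fixed interval of $u$ on which $K$ is close to $\max K$. There the density of $(u,x)$ is at least $ch$. For each such $u$, the map $x\mapsto K(u)x$ covers one fixed ball about $(\max K)x^\circ$, with bounded Jacobian. Integrating over $u$ gives (iii).

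### C.2 Evaluation of averaged SGD and ERM

For (a), we have $\tau=n^{-2/5}$, $\eta\ge\log^3n/n$ and $T\ge\sigma^2/\tau^2$. By (13) and Markov's inequality, $\|\overline w_T-w_*\|^2\le Cn^{-4/5}$ with probability at least $0.99$. Also $\|w_*-w_\circ\|^2\le Ch^4\le Cn^{-4/5}$. This proves (a).

For (b), $\partial_1f(w_*)$ is an average of independent centered variables bounded by $C/h$. By (A4), their variance is of order $1/h$. Since $nh\to\infty$, the Berry–Esseen theorem gives

$$\|\nabla f(w_*)\|\ge c(nh)^{-1/2}=ch$$

with probability at least $0.995$.

For every fixed $j\ge1$, we have $\mathbb E\|\nabla^j(f-R)(w)\|^2\le C_jh^{1-2j}/n$. Sobolev embedding on the ball of radius $h$, rescaled to the unit ball, gives

$$\mathbb E\sup_{\|w-w_*\|\le h}\|\nabla^2(f-R)(w)\|^2\le C\sum_{j=2}^{d+2}h^{2(j-2)}\,\frac{h^{1-2j}}n\le\frac C{nh^3}=C.$$

Thus $\|\nabla^2f\|\le C$ on this ball with probability at least $0.995$. When both events hold, $f$ has no stationary point within distance $c'h$ of $w_*$. Since $\|w_*-w_\circ\|=O(h^2)$, every stationary point in $U_\circ$ has excess error at least $ch^2=cn^{-2/3}$. ∎

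## D Related Literature and Discussion

**Explicit smoothing.** It is well known in statistics that smoothing a rough criterion can improve on its minimizer. Horowitz (1992) used a kernel. Jun et al. (2015) used the mean of a Gibbs distribution, which is the estimator closest in spirit to averaged SGD. Banerjee et al. (2019) averaged estimators computed on subsamples. The exponent $4/5$ in Proposition 1 is therefore familiar. The new statement is that unmodified SGD attains it, although it never evaluates the loss and its stationary law need not be a Gibbs distribution.

**Injected noise.** Zhang et al. (2017) and Jin et al. (2018) used added Gaussian perturbations to avoid local minima of the empirical risk that are absent from the population risk. Wei et al. (2026) showed that Langevin dynamics with averaging emulates landscape smoothing in single-index models and tensor PCA. They point to the data dependence of the minibatch noise as an obstacle to treating SGD. Their problem is high-dimensional, and our results do not address their conjecture.

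**SGD versus ERM.** In stochastic convex optimization, SGD can outperform gradient descent and regularized ERM (Amir et al., 2021; Sekhari et al., 2021). Those separations use a growing dimension, with one-pass SGD attaining its usual rate. Sekhari et al. also construct problems on which multiple passes help. Our separation holds in dimension one, and it goes below the usual rate $\sigma^2/n$.

**Averaging versus step-size decay.** Sandler et al. (2023) and Meterez et al. (2026) describe settings in which averaging and decay have nearly the same effect. Theorem 2 shows that their test losses can differ polynomially, even when the training loss is strongly convex and well conditioned.

**Technical difference.** Kleinberg et al. (2018) and Nitanda et al. (2023) use one convolution and assume a form of convexity for the smoothed training loss. We use $1/\eta$ convolutions and place the assumptions on the population. The individual tools are standard: correctors in stochastic approximation (Benveniste et al., 1990), splitting followed by integration by parts (Bally and Rey, 2016), chaining, and decoupling (de la Peña and Giné, 1999). The new estimate is Lemma 4. It bounds the effect of the sampling error on multi-pass SGD by the fluctuations of the loss *values* at scale $\sqrt\tau$, even though the same sample generates both that error and the noise that smooths it.
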